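# Lower Bounds in Fixed Dimension for the Modified Accelerated Prox-Level Method with Cut Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified accelerated prox-level (MAPL) method of Tang, He and Wang (Mathematics, 8: 265, 2020) minimizes a convex function with smoothness exponent $\rho\in[0,1]$ in $O(\varepsilon^{-2/(1+3\rho)})$ iterations, whichever cuts it stores. This order is known to be optimal when the dimension grows with $1/\varepsilon$. We show that the usual cut-deletion rules attain it already in dimension five, for the Euclidean prox-function centered at the incumbent. The result holds for every fixed $B$ when the last $B$ cuts are stored, and also when active cuts are retained and inactive ones expire within $B$ iterations. In dimension $n$, any $B\le 2^{n-5}$ improves the worst case by at most a factor $O(n^2)$ as $\varepsilon\to0$. If at most $n-4$ cuts are stored, no deterministic selection rule improves the order. The feasible sets in our examples are thin polytopes depending on $\varepsilon$. For $\rho=0$, the examples for the usual rules can be realized as two-stage stochastic linear programs whose second-stage size does not depend on $\varepsilon$.

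**Keywords:** bundle-level method; restricted memory; lower complexity bound; stochastic programming

## 1. Introduction

Planning problems under uncertainty are often written as two-stage stochastic programs

$$\min\{\mathbb E[Q(x,\xi)]:x\in X\},$$

where $Q(x,\xi)$ is the optimal cost of the decision $x$ in scenario $\xi$. Decomposition methods solve the scenario problems at a trial point and add the resulting cut to a master problem. Since the master problem grows, implementations delete cuts that are old or inactive. This seems harmless when there are few first-stage variables, because the solution of a strictly convex master problem in $\mathbb R^n$ is determined by at most $n$ cuts. We study what deletion can cost.

The bundle-level method is due to Lemaréchal, Nemirovskii and Nesterov [1]. Ruszczyński [2] used cut selection in regularized decomposition, and Kiwiel [3] and Ben-Tal and Nemirovski [4] developed level methods with bounded storage. Lan [5] introduced the accelerated prox-level (APL) method. Chen et al. [6] removed one of its two subproblems for ball constraints, and Tang, He and Wang [7] did so for general compact convex sets, obtaining the MAPL method. The complexity bounds in [4–7], like the recent ones in [8], are the same for every bundle size. Lin and Zhang [9] exploit a larger bundle to obtain linear rates, but assume piecewise smoothness and quadratic growth.

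The optimality of the MAPL bound rests on lower bounds [10,11] that require the dimension to be at least of the order of the number of iterations. In fixed dimension, $O(\log(1/\varepsilon))$ oracle calls suffice [10]. One may therefore hope that a bundle of moderate size gives MAPL a much better bound there. Slow low-dimensional trajectories are known for methods without a bundle, such as the Frank–Wolfe method [12,13]. Memory–query lower bounds such as [14] count bits and concern growing dimension. We know of no earlier result showing that the MAPL bound is attained in a dimension independent of both the accuracy and the bundle size.

Our results are the following, all for the Euclidean prox-function centered at the incumbent.

1. For every $n\ge5$, every $\rho$ and every fixed memory length, deletion by age or by inactivity leaves the order of the bound in [7] unchanged. As $\varepsilon\to0$, a memory length of $2^{n-5}$ gains at most a factor $O(n^2)$ (Theorem 1).
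2. With at most $n-4$ stored cuts, every deterministic selection rule attains the bound up to a factor independent of $n$ (Theorem 2).
3. For $\rho=0$, the first result holds for two-stage linear programs with fixed recourse (Theorem 3).

The delay in Theorem 1 is caused by deletion. Keeping the active cuts and one further cut ends the same call of the gap reduction procedure after $O(B)$ iterations (Proposition 2).

Our construction combines a cycle, in the spirit of cycling examples for the simplex method [15], with a counter on a cube, in the spirit of Klee and Minty [16]. Passing from a non-smooth example to smooth ones by local smoothing is an idea from [11], and we implement it with the interpolation inequality of [17].

Section 2 recalls the method and defines the deletion rules. Section 3 constructs the examples, and Section 4 proves the lower bounds. Section 5 treats stochastic programming, and Section 6 concludes. The lemmas are proved in Appendix A.

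## 2. Related Work

### 2.1. The MAPL Method and Its Gap Reduction Procedure

Consider $f^*:=\min_{x\in X}f(x)$. Here $X$ is a compact convex set of diameter at most $D$ in an $n$-dimensional Euclidean space, and $f$ is convex with

$$f(y)-f(x)-\langle f'(x),y-x\rangle\le\frac{M}{1+\rho}\|y-x\|^{1+\rho}\qquad\forall x,y\in X.\tag{1}$$

Write $h(y,x):=f(y)+\langle f'(y),x-y\rangle$ and fix $\lambda,\theta\in(0,1)$.

Given $p_0\in X$, the MAPL method [7] computes $p_1\in\operatorname{Argmin}_Xh(p_0,\cdot)$, the lower bound $h(p_0,p_1)$ and the upper bound $\min\{f(p_0),f(p_1)\}$. Starting with $p=p_1$, it calls the following procedure until the two bounds differ by at most $\varepsilon$. The point $x_0$ is left free in [7]. We take $x_0=p$, as suggested in [5].

**The procedure** $(p^+,\mathrm{lb}^+)=\mathcal G_{\rm MAPL}(p,\mathrm{lb},\lambda,\theta)$

**Step 0.** Put $x_0=x_0^u=p$, $\ell=\lambda\,\mathrm{lb}+(1-\lambda)f(p)$, $X_0'=X$ and $k=1$.

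**Step 1.** Put $x_k^l=\alpha_kx_{k-1}+(1-\alpha_k)x^u_{k-1}$ and $\underline X_k=\{x\in X'_{k-1}:h(x_k^l,x)\le\ell\}$.

**Step 2.** If $\underline X_k=\emptyset$, return $(x^u_{k-1},\ell)$. Otherwise let $x_k$ be the projection of $x_0$ onto $\underline X_k$.

**Step 3.** Put $\tilde x_k^u=\alpha_kx_k+(1-\alpha_k)x^u_{k-1}$. Let $x_k^u=\tilde x_k^u$ if $f(\tilde x^u_k)<f(x^u_{k-1})$, and $x^u_k=x^u_{k-1}$ otherwise. If $f(x^u_k)\le\ell+\theta(f(p)-\ell)$, return $(x_k^u,\mathrm{lb})$.

**Step 4.** Choose a localizer $X_k'$ with
$$\underline X_k\subseteq X_k'\subseteq\overline X_k:=\{x\in X:\langle x_k-x_0,x-x_k\rangle\ge0\}.$$
Increase $k$ by one and go to Step 1.

We assume only that

$$1/k\le\alpha_k\le1.\tag{2}$$

The stepsizes in [7] satisfy $\alpha_1=1$ and $(1-\alpha_{k+1})/\alpha_{k+1}^{1+\rho}\le1/\alpha_k^{1+\rho}$. This gives $1/\alpha_{k+1}\le1/\alpha_k+1$, and hence (2). The non-accelerated choice $\alpha_k\equiv1$ also satisfies (2).

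For $\alpha_k=2/(k+1)$, fixed $\lambda,\theta$ and $\varepsilon\le MD^{1+\rho}$, Theorem 1 of [7] bounds the total number of iterations by $O(N^*)$, where

$$N^*:=\left(\frac{MD^{1+\rho}}{\varepsilon}\right)^{\frac2{1+3\rho}}.$$

### 2.2. Rules for Deleting Cuts

We consider localizers that consist of $\overline X_k$ and a selection of cuts:

$$X_k'=\{x\in\overline X_k:h(x_j^l,x)\le\ell\ \ \forall j\in J_k\},\qquad J_0=\emptyset,\quad J_k\subseteq J_{k-1}\cup\{k\}.\tag{3}$$

A cut $j\in J_{k-1}\cup\{k\}$ is *active* at iteration $k$ if it holds with equality at $x_k$. It is *essential* if omitting it from the projection in Step 2 would change $x_k$. We use two families of rules.

- **Window rule** $(\mathrm W_B)$, $B\ge0$: the set $J_k$ consists of the last $\min\{B,k\}$ cuts.
- **Activity rules** $(\mathrm A_B)$, $B\ge1$: the set $J_k$ contains all essential cuts, and each of its members was generated or active in one of the iterations $k-B+1,\dots,k$.

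The second family includes keeping the cuts with positive multipliers, keeping the active cuts together with the last $B$ cuts, and deleting a cut after $B$ consecutive inactive iterations.

## 3. A Family of Slow Examples

In the basic example, the iterates circle a thin triangle while a further coordinate $t$ increases slowly. Each move to a new vertex is forced by a *round cut*. Three consecutive round cuts would prove that the level set is empty. However, at each vertex a sequence of *counter cuts* uses up $L$ iterations, so the oldest of the three is deleted before the newest arrives.

### 3.1. The Feasible Set and the Trajectory

Fix integers $m\ge3$, $d\ge0$, $b\ge1$ and $R\ge3$. Fix also an *itinerary* $i_{-1},i_0,\dots,i_R\in\{1,\dots,m\}$ with $i_c\ne i_{c-1}$ for all $c$. Put

$$L=b2^d,\quad N=RL,\quad\tau=\frac1{20R},\quad\kappa=\frac{\tau}{4L}=\frac1{80N},\quad t_c=\frac1{20}+c\tau.$$

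A *digit vector* is an integer vector $a$ with $0\le a\le\bar a:=(1,\dots,1,b-1)\in\mathbb R^{d+1}$. Define

$$v_j=b2^{d-j}\ \ (0\le j\le d),\qquad v_{d+1}=1,\qquad \operatorname{val}(z)=\sum_{j=1}^{d+1}v_jz_j.$$

The map val numbers the digit vectors from $0$ to $L-1$ in lexicographic order, and

$$\sum_{j>l}v_ja_j\le v_l-1\qquad(0\le l\le d+1).\tag{4}$$

The variables are $x=(\beta,z,t)\in\mathbb R^m\times\mathbb R^{d+1}\times\mathbb R$. We write $s=\sum_i\beta_i$ and $\eta_c=s-\beta_{i_c}$. With $|\cdot|$ the standard norm, we use the inner-product norm

$$\|x\|^2=t^2+\frac{s^2}{400}+w^2(|\beta|^2+|z|^2),\qquad w^2=\frac{\kappa}{40\Sigma},\qquad\Sigma=1+|\bar a|^2.$$

Inner products and gradients refer to this norm. A linear change of variables turns it into the standard norm. The feasible set is

$$X=\{x:\ \beta\ge0,\ \ s\le1,\ \ 0\le z\le s\bar a,\ \ 0\le t\le s/10\}.$$

Its points have norm at most $1/2$, so its diameter is at most one. The starting point is $p_0=((\frac1m,\dots,\frac1m),0,\frac1{10})$.

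Each $k\ge1$ can be written uniquely as $k=cL+\operatorname{val}(a)+1$. We say that $k$ lies in *round* $c$ and has digits $a$. For $k\le N$, put

$$u_k=\bigl(e_{i_c},\ a,\ t_c+\kappa\operatorname{val}(a)\bigr)\in X.$$

These points will be the iterates. Their last coordinates lie in $[\frac1{20},\frac1{10}]$.

### 3.2. The Cuts

Let

$$K=1+\frac1{2L},\quad A=1+\frac{7\tau}4,\quad\sigma_c=e^{-c\tau/A},\quad\iota=\frac1{100(d+1)N},\quad\mathrm{lb}=-\frac{1-\lambda}\lambda\Bigl(\frac12+\iota\Bigr).$$

Note that $0.95\le\sigma_c\le1$ for $0\le c\le R$.

For a digit vector $a\neq0$, let $j=j(a)$ be its last nonzero position, and let $Z(a)=\{l<j:a_l=0\}$. Define the linear forms

$$\pi_c(x)=\beta_{i_{c-1}}+3L\kappa\,\eta_c+\kappa\operatorname{val}(z)+t_cs-t,$$

$$\chi_{c,a}(x)=a_j\Bigl(s-K\sum_{l\in Z(a)}z_l-2\eta_c\Bigr)-z_j,$$

and the weights

$$G(a)=\Bigl(2+\frac{|Z(a)|}{d+1}\Bigr)\times\begin{cases}1,&j\le d,\\3^{\,b-a_j},&j=d+1.\end{cases}$$

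The affine pieces are

$$h_0=\tfrac34s+(1-s)\,\mathrm{lb},\qquad h_1=\tfrac12\pi_0+(1-s)\bigl(\tfrac12+\iota\bigr),$$

and, for $2\le k\le N+1$ in round $c$ with digits $a$,

$$h_k=\frac{1-s}2+\begin{cases}(\sigma_c/A)\,\pi_c,&a=0,\\ G(a)\,\chi_{c,a},&a\ne0.\end{cases}$$

The pieces $h_{cL+1}$ are the round cuts, and the pieces with $a\ne0$ are the counter cuts. Let $g_k=\nabla h_k$. If $k$ lies in round $c$, direct substitution gives

$$\pi_{c'}(u_k)=\mathbf 1[i_{c'-1}=i_c]+\tfrac34\tau\,\mathbf 1[i_{c'}\ne i_c]+(c'-c)\tau.\tag{5}$$

For $k$ in round $c$ with digits $a$, define

$$S_k=\{cL+1\}\cup\{cL+1+\operatorname{val}(a_1,\dots,a_j,0,\dots,0):a_j\ge1\},$$

and put $S_0=\emptyset$. The first lemma shows that the cuts in $S_k$ determine $u_k$.

**Lemma 1.** *Let $k\le N$ lie in round $c$.*

a. *We have $S_k\subseteq S_{k-1}\cup\{k\}$. For $q\le k$ in round $c$, the value $h_q(u_k)$ is zero if $q\in S_k$ and negative otherwise.*

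b. *Let $q$ lie in a round $c'<c$. Then $h_q(u_k)<0$ if $h_q$ is a counter cut and $i_{c'}\ne i_c$, or if $h_q$ is a round cut and $i_{c'-1}\ne i_c$.*

c. *We have $\langle u_q,u_k-u_q\rangle>0$ for $1\le q<k$.*

d. *The point $u_k$ has least norm in $\{x\in X:h_q(x)\le0\ \forall q\in S_k\}$. If any one of these cuts is omitted, there are feasible points of smaller norm arbitrarily close to $u_k$.*

### 3.3. The Objective Function

Put

$$\Gamma=\frac{8\cdot3^b\sqrt{d+1}}\lambda,\qquad\mu=\frac{\iota w^2}{2\Gamma^2},\qquad\Theta=12800\,\Gamma^2\Sigma.$$

We say that $h_k$ *dominates at* $x$ if, for every piece $h_q$ that differs from $h_k$ as a function, the difference $h_k(x)-h_q(x)$ is positive and at least $\frac\mu2\|g_k-g_q\|^2$.

**Lemma 2.** *The following statements hold.*

a. *We have $\|g_k\|\le\Gamma/w$ for all $k$. Consequently $\frac\mu2\|g_k-g_q\|^2\le\iota$ for all $k,q$.*

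b. *The piece $h_0$ dominates at $p_0$, and $h_1$ dominates at $0$. For $1\le k\le N$ and $\alpha\in[1/N,1]$, the piece $h_{k+1}$ dominates at $\alpha u_k$, and $h_{k+1}(\alpha u_k)>\frac12+\iota$.*

c. *We have $\max_kh_k(p_0/2)\le\frac7{16}+\frac\iota2$.*

The objective is the Moreau envelope

$$f(x)=\min_y\Bigl\{\max_k\Bigl(h_k(y)+\frac\mu2\|g_k\|^2\Bigr)+\frac{\|y-x\|^2}{2\mu}\Bigr\}.\tag{6}$$

**Lemma 3.** *The function (6) is convex and differentiable, and it satisfies (1) on the whole space with constant $(\Theta N)^{(1+3\rho)/2}$. Wherever $h_k$ dominates, $f=h_k$ and $\nabla f=g_k$. Moreover, $f(0)-f^*>1/20$.*

We can now follow the method on this example.

**Proposition 1.** *Let $f$ be any convex function that, at each point listed in Lemma 2b, is differentiable and has the value and gradient of the dominating piece. Run MAPL from $p_0$, with (2), (3) and a tolerance less than $f(0)-\mathrm{lb}$. Then the first call of $\mathcal G_{\rm MAPL}$ has $p=0$ and $\ell=0$.*

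*Let $k\le N$, and suppose that $x_q=u_q$ and $x_q^u=0$ for $1\le q<k$. Then the $k$-th cut is $h_k\le0$. If, in addition,*

$$S_k\subseteq J_{k-1}\cup\{k\}\qquad\text{and}\qquad h_q(u_k)\le0\quad\forall q\in J_{k-1},\tag{7}$$

*then $x_k=u_k$, $x_k^u=0$, and the procedure does not stop in iteration $k$. All function values computed so far are at least $f(0)$.*

**Proof.** The linearization at $p_0$ is $h_0$, whose unique minimizer on $X$ is $0$, with value lb. Also $f(0)=\frac12+\iota<\frac34=f(p_0)$. Hence $p=0$ and $\ell=\lambda\,\mathrm{lb}+(1-\lambda)f(0)=0$.

We have $x_1^l=0$, and $x_k^l=\alpha_ku_{k-1}$ for $k\ge2$. Since $\alpha_k\ge1/N$, Lemma 2b identifies the $k$-th cut.

By (7) and Lemma 1a,c, the point $u_k$ belongs to $\underline X_k$. By (7), the set $\underline X_k$ is contained in the set of Lemma 1d. Therefore $x_k=u_k$.

Finally, $f(\tilde x_k^u)=f(\alpha_ku_k)>f(0)$ by Lemma 2b. Thus $x_k^u=0$, and the test in Step 3 fails because $\theta<1$. The last assertion also follows from Lemma 2b. $\square$

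## 4. Lower Complexity Bounds

We first record how to scale the examples. Replace $X$ by $DX$ and $f$ by $20\varepsilon f(\cdot/D)$. Proposition 1 carries over with all points multiplied by $D$. By Lemma 3, no point whose value is at least the value at $0$ is an $\varepsilon$-solution. Since $20^{2/(1+3\rho)}\le400$, the scaled function satisfies (1) with constant $M$ whenever

$$400\,\Theta N\le N^*.\tag{8}$$

From $\Sigma\le(d+1)b^2$ and $9^bb^2\le20^b$, we also have

$$\Theta\le10^6\cdot20^b(d+1)^2/\lambda^2.\tag{9}$$

Below, $c_0=10^{-13}$. We have not tried to optimize this constant.

**Theorem 1.** *Let $n\ge5$, $\rho\in[0,1]$ and $M,D,\varepsilon>0$. Fix one of the families $(\mathrm W_B)$ and $(\mathrm A_B)$, and suppose that*

$$N_0:=\frac{c_0\lambda^2}{n^2}\;20^{-B/2^{n-5}}\left(\frac{MD^{1+\rho}}\varepsilon\right)^{\frac2{1+3\rho}}\ \ge\ B+1.$$

*Then there are a polytope $X\subset\mathbb R^n$ of diameter at most $D$, a differentiable convex function $f$ satisfying (1), and a point $p_0\in X$ with the following property. For every rule in the family and all stepsizes (2), the method of Section 2.1 performs more than $N_0$ iterations. No point at which it evaluates $f$ up to iteration $\lceil N_0\rceil$ is an $\varepsilon$-solution.*

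**Proof.** Take $m=3$ and the cyclic itinerary $i_c\equiv c\pmod 3$. Put

$$d=\min\{n-5,\lfloor\log_2(B+1)\rfloor\},\qquad b=\begin{cases}\lfloor(B+1)/2^d\rfloor&\text{for }(\mathrm W_B),\\ \lceil(B+1)/2^d\rceil&\text{for }(\mathrm A_B).\end{cases}$$

The example has dimension $d+5\le n$, and we fix any remaining coordinates at zero. In both cases, $b\le2+B/2^{n-5}$ and $L\le2(B+1)$.

Let $R=\lceil N_0/L\rceil+2$. Then $N_0<N\le N_0+3L\le7N_0$, and (9) gives (8). It remains to verify (7) by induction for $k\le N$.

Let $k$ lie in round $c$. Any three consecutive entries of the itinerary are distinct. By Lemma 1b, all cuts of round $c-1$ and all counter cuts of round $c-2$ are therefore negative at $u_k$.

*The window rule.* Here $L-1\le B\le2L-2$. The first inequality shows that $J_{k-1}\cup\{k\}$ contains every cut generated so far in round $c$, and hence contains $S_k$. The second shows that all its indices exceed $(c-2)L+1$. Thus it contains only cuts of rounds $c$ and $c-1$ and counter cuts of round $c-2$. Together with Lemma 1a, this gives (7).

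*The activity rules.* Here $L>B$. We show by induction that $J_{k-1}\cup\{k\}$ contains $S_k$ and consists of cuts of rounds $c-1$ and $c$. This statement implies (7), and it holds for $k=1$.

Suppose it holds up to $k$. Then $x_k=u_k$, and the active cuts are exactly those in $S_k$. For $k\ge2$, the half-space defining $\overline X_{k-1}$ is inactive by Lemma 1c. The last assertion of Lemma 1d now shows that every cut in $S_k$ is essential. Hence $S_k\subseteq J_k$, and $S_{k+1}\subseteq J_k\cup\{k+1\}$ if $k<N$.

If $k$ is the last iteration of round $c$, the cuts of round $c-1$ have been neither generated nor active for $L>B$ iterations. They are therefore absent from $J_k$. This completes the induction. $\square$

**Remark 1.** Fix $n\ge5$, $B$, $\lambda$ and $\theta$, and let $\alpha_k=2/(k+1)$. Together with [7], Theorem 1 shows that the worst-case number of iterations has exact order $N^*$ as $\varepsilon\to0$. This order is $\varepsilon^{-2}$ for non-smooth problems and $\varepsilon^{-1/2}$ for smooth ones. For $B\le2^{n-5}$, the upper and lower bounds differ by a factor $O(n^2)$. By Lemma 1c, retaining all earlier half-spaces $\overline X_q$ would not change the trajectory.

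When the bundle is slightly smaller than the dimension, the choice of selection rule does not matter. We call a rule *deterministic* if $J_k$ is a function of $X$, the parameters, and the values and cuts that the method has computed up to iteration $k$.

**Theorem 2.** *Let $n\ge5$ and $\rho\in[0,1]$, and suppose that $N_0:=c_0\lambda^2N^*\ge1$. Fix stepsizes (2) and a deterministic rule of the form (3) with $|J_k|\le n-4$ for all $k$. Then there are $X$, $f$ and $p_0$ as in Theorem 1 for which the conclusion of that theorem holds with this $N_0$, this rule and these stepsizes.*

**Proof.** Take $m=n-2$, $d=0$, $b=1$ and $R=\lceil N_0\rceil+2$. Then $L=1$, $S_k=\{k\}$ and $N\le4N_0$, so (8) follows from (9).

We choose the itinerary by a resisting-oracle argument [10]. The set $X$, the norm, the scaling and $h_0$ do not depend on the itinerary. The points $u_1,\dots,u_c$ and the cuts $h_1,\dots,h_c$ depend only on $i_{-1},\dots,i_{c-1}$. By (5), the value computed in Step 3 of iteration $q$ is $\alpha_q\sigma_q+(1-\alpha_q)/2$ before scaling, whatever the later entries are. Thus, as long as the method follows the trajectory, $i_{-1},\dots,i_{c-1}$ determine $J_c$.

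Start with any $i_{-1}$, and choose successively

$$i_c\notin\{i_{c-1}\}\cup\{i_{q-2}:q\in J_c\}.$$

At most $n-3<m$ values are excluded, so this is possible. Lemma 1b gives $h_q(u_{c+1})<0$ for $q\in J_c$. Hence (7) holds for $k=c+1$, and Proposition 1 continues the induction. $\square$

The next result shows that deletion causes the delay in Theorem 1.

**Proposition 2.** *Consider an example from Theorem 1 and any rule (3) that keeps the essential cuts and the first cut. Then the first call of $\mathcal G_{\rm MAPL}$ ends in iteration $2L+1\le4B+5$. Such a rule needs to store at most $n-2$ cuts.*

**Proof.** We use the unscaled example. For $k\le2L$, all cuts belong to rounds $0$ and $1$, so the induction for the activity rules gives $x_k=u_k$. The essential cuts are those in $S_k$, and $|S_k|+1\le d+3\le n-2$.

In iteration $2L+1$, the round cuts $h_1$, $h_{L+1}$ and $h_{2L+1}$ are all present. They imply $\pi_c(x)\le-(1-s)/2$ for $c=0,1,2$. On $X$, however,

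$$\pi_0+\pi_1+\pi_2\ge s-3t\ge0.7s.$$

No $s\in[0,1]$ satisfies $0.7s\le-1.5(1-s)$. Hence $\underline X_{2L+1}=\emptyset$. $\square$

In particular, suppose the tolerance is set to the scaled value at $0$, which lies between $10\varepsilon$ and $11\varepsilon$. With full memory, the whole run then takes at most $4B+5$ iterations. With the rules for which the example was built, it takes more than $N_0$.

The linear program that MAPL removes from APL does not prevent this behavior.

**Corollary 1.** *Theorems 1 and 2 also hold for the APL method [5], with the same prox-function, center and rules, when $c_0\lambda^2$ is replaced by $c_0\lambda^4/1024$.*

**Proof.** The APL procedure has one additional exit, which is taken when

$$\min\{h(x_k^l,x):x\in X_{k-1}'\}\ge\ell-\theta(\ell-\mathrm{lb}).$$

Let $T=8/\lambda$, and relax the upper bounds in $X$ to $z\le Ts\bar a$ and $t\le Ts$. Lemmas 1–3 and Proposition 1 remain valid with the same proofs.

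At $\bar x=(e_1,T\bar a,T)$, we have $\chi_{c,a}(\bar x)\le1-T$ and $\pi_c(\bar x)\le2-0.9T\le-T/2$. Hence $h_k(\bar x)\le-T/4<\mathrm{lb}$ for all $k\ge1$. Also $\langle u_q,\bar x\rangle\ge T/20\ge\|u_q\|^2$. So $\bar x$ lies in every localizer along the trajectory, and the additional exit is never taken.

The diameter is now at most $32/\lambda$. Rescaling to diameter $D$ costs at most a factor $(32/\lambda)^2$ in (8). $\square$

## 5. Two-Stage Stochastic Programming

The function (6) is built from a number of pieces that grows as $\varepsilon\to0$. For $\rho=0$, this growth can be moved entirely into the distribution of the scenarios.

**Theorem 3.** *For $\rho=0$, Theorem 1 remains true with the differentiable objective replaced by an expected recourse function $\mathbb E[Q(x,\xi)]$. Here $\xi$ has finite support, and $Q$ is the value of a linear program with one variable and at most $6B+11$ inequalities. The recourse is fixed, and only the technology matrix is random.*

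**Proof.** We work with the unscaled example and the cyclic itinerary. Divide the round cuts with $c\ge1$ into the three classes $C_i=\{1\le c\le R:i_{c-1}=i\}$. The linear form $y_i:=\pi_c-t_cs$ is the same for all $c\in C_i$. For $s>0$, the maximum of class $i$ equals $s\,\psi_i(y_i/s)+(1-s)/2$, where

$$\psi_i(y)=\max_{c\in C_i}\frac{\sigma_c}A(y+t_c).$$

Since $e^{-r}(1+r)\le1$ for all $r$, piece $c$ attains this maximum at $y=A-t_c$. So the breakpoints of $\psi_i$ lie in $I=[A-\frac1{10},A-\frac1{20}]$. Its slopes differ by at most $1/20$. The maximum of class $i$ can therefore be written, for $s>0$, as $\mathbb E[P_i(x,\xi)]$ with

$$P_i(x,\xi)=l_i(x)+\delta_i\,(y_i-\xi_is)_+.$$

Here $l_i$ is the cut of the class with the smallest slope, $0\le\delta_i\le1/20$, and $\xi_i$ has finite support in $I$.

Let $Q(x,\xi)$ be the maximum of $h_0$, $h_1$, the counter cuts and $P_1,P_2,P_3$. There are at most $3(L-1)$ distinct counter cuts. Thus $Q$ is the value of an epigraph linear program with at most $3L+5\le6B+11$ inequalities. All its pieces have gradients of norm at most $\Gamma/w$. Hence $f:=\mathbb E[Q]$ satisfies (1) with $\rho=0$ and constant $2\Gamma/w=(\Theta N)^{1/2}$.

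At $u_k$ we have $y_i\le A-\frac1{20}$. So at $\alpha u_k$, in every scenario, $P_i$ differs from its expectation by at most $\alpha/400$. The proof of Lemma 2b gives two comparisons at this point, for $\alpha\in[1/N,1]$:

- A dominating counter cut exceeds every class by at least $\alpha$.
- A dominating round cut exceeds every piece outside its class by at least $\alpha/5-\iota>\alpha/200$.

Therefore, near $\alpha u_k$, the same counter cut or the same $P_i$ attains $Q$ in every scenario. Taking expectations gives $f=h_{k+1}$ near $\alpha u_k$.

At $0$, $p_0$ and $p_0/2$, the positive parts vanish. Hence $f=h_1$ near $0$, $f=h_0$ near $p_0$, and $f(0)-f(p_0/2)>1/20$ by Lemma 2c. Proposition 1 and the proof of Theorem 1 now apply unchanged. $\square$

## 6. Conclusions

For the Euclidean MAPL method centered at the incumbent, the order $\varepsilon^{-2/(1+3\rho)}$ cannot be improved in any dimension $n\ge5$ by a window rule or an activity rule of fixed length. The same holds for every deterministic selection of at most $n-4$ cuts. These are worst-case statements with small constants, on feasible sets that depend on the accuracy, and they do not conflict with the good numerical results in [7].

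Our arguments do not cover other prox-functions, localizers formed from arbitrary combinations of cuts, or the smoothing method of [7]. Proposition 2 also leaves open whether a different rule storing $O(n)$ cuts improves the exponent on all problems of dimension $n$.

## Appendix A

**Proof of Lemma 1.** Let $k$ have digits $a$.

(a) If $a=0$, then $S_k=\{k\}$. Otherwise $a$ agrees with its predecessor before position $j(a)$, which gives $S_k\subseteq S_{k-1}\cup\{k\}$. By (5), $\pi_c(u_k)=0$.

Consider a counter cut of round $c$ with digits $a'$, where $\operatorname{val}(a')\le\operatorname{val}(a)$, and put $j=j(a')$. If $a$ and $a'$ agree in the first $j$ positions, the cut belongs to $S_k$ and vanishes at $u_k$.

Otherwise, their first difference is at some $l\le j$, and $a_l>a'_l$. If $l=j$, then $\chi_{c,a'}(u_k)=a_j'-a_j<0$. If $l<j$, the digit is binary, so $l\in Z(a')$ and $\chi_{c,a'}(u_k)\le a_j'(1-K)<0$.

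(b) For a counter cut, $\eta_{c'}(u_k)=1$, so its value is negative. For a round cut, (5) gives $\pi_{c'}(u_k)\le\frac34\tau-\tau<0$.

(c) The last coordinate of $u_k$ exceeds that of $u_q$ by at least $\kappa$. Both points have $s=1$ and nonnegative coordinates. Hence

$$\langle u_q,u_k-u_q\rangle\ge\kappa/20-w^2\Sigma=\kappa/40>0.$$

(d) Write $u=u_k$, and let $t_u$ be its last coordinate. Let $x\in X$ satisfy the cuts in $S_k$. Since $s\le1$, the round cut gives $\pi_c(x)\le-(1-s)/2$. Therefore

$$t-st_u\ge\kappa\bigl(3L\eta_c+\operatorname{val}(z-sa)\bigr)+\frac{1-s}2.\tag{A1}$$

For every $j$ with $a_j\ge1$, the corresponding counter cut gives

$$z_j-sa_j\ge-a_j\Bigl(K\sum_{l<j,\ a_l=0}z_l+2\eta_c\Bigr).\tag{A2}$$

Put $\delta=w^2/(\kappa t_u)\le1/(2\Sigma)$ and $\nu_j=v_j+\delta a_j$. By (A1),

$$\langle u,x-su\rangle=t_u(t-st_u)+w^2\Bigl(-\eta_c+\sum_ja_j(z_j-sa_j)\Bigr)\ge\frac{t_u(1-s)}2+\kappa t_uE,$$

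where $E=(3L-\delta)\eta_c+\sum_j\nu_j(z_j-sa_j)$. By (A2),

$$E\ge\Bigl(3L-\delta-2\sum_j\nu_ja_j\Bigr)\eta_c+\sum_{l:\,a_l=0}\Bigl(v_l-K\sum_{j>l}\nu_ja_j\Bigr)z_l.$$

Inequality (4) and $\delta|a|^2\le\frac12$ give $\sum_{j>l}\nu_ja_j\le v_l-\frac12$ for every $l\ge0$. Since $v_0=L$ and $K(v_l-\frac12)\le v_l$, all coefficients above are nonnegative. So $E\ge0$.

Furthermore, $\|u\|^2\le t_u^2+\frac1{400}+\frac\kappa{40}\le t_u/2$. Therefore

$$\langle u,x-u\rangle\ge(1-s)\bigl(t_u/2-\|u\|^2\bigr)\ge0.$$

As $u$ is feasible by (a), it is the point of least norm.

If the round cut is omitted, decrease $t$ slightly. If the counter cut for position $j$ is omitted, decrease $z_j$ slightly. This coordinate occurs in no other counter cut of $S_k$, and it has a positive coefficient in $\pi_c$. In both cases the point stays feasible and its norm decreases. $\square$

**Proof of Lemma 2.** (a) Since $w\le1/20$, each of $|s|$, $|t|$, $|\beta|$ and $|z|$ is at most $\|x\|/w$. Using $\sum_{j\ge1}v_j\le L$ and $K\le3/2$, we obtain

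$$\|\nabla\pi_c\|\le\frac3w,\qquad\|\nabla\chi_{c,a}\|\le\frac{a_j(6+1.5\sqrt d)}w\le\frac{7a_j\sqrt{d+1}}w.$$

The claim follows from $G(a)a_j\le3^b$ and $|\mathrm{lb}|\le1/\lambda$.

(b) At $0$, the piece $h_1$ exceeds all others by at least $\iota$. At $p_0$, the counter cuts are negative and the round cuts are at most $\frac13+\frac34\tau\le\frac38$, whereas $h_0(p_0)=\frac34$. By (a), the first two assertions hold.

Now let $k$ lie in round $c$ with digits $a$. We compare the pieces at $u_k$, where $s=1$. We have $h_0(u_k)=\frac34$ and $h_1(u_k)\le\frac34$. By (5), a round cut with $c'\ge1$ and $i_{c'-1}\ne i_c$ has value at most $0.1$. If $c'\ge1$ and $i_{c'-1}=i_c$, its value is

$$\sigma_{c+1}e^{-r}(1+r)\le\sigma_{c+1}\le1,\qquad r=\frac{(c'-c-1)\tau}A,\quad|r|\le\frac1{20}.\tag{A3}$$

Let $U=\{l\le d:a_l=0\}$. A counter cut of round $c'$ with digits $a'$ and $j'=j(a')$ is positive at $u_k$ only if

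$$i_{c'}=i_c,\qquad Z(a')\subseteq U,\qquad a'_{j'}>a_{j'}.$$

Its value is then $G(a')(a'_{j'}-a_{j'})$. There are three cases.

*Case 1: $a_{d+1}<b-1$.* The piece $h_{k+1}$ has $j'=d+1$, $Z(a')=U$ and $a'_{d+1}=a_{d+1}+1$. Its value $V$ is at least $6$. A counter cut with a larger last digit has value at most $\frac23V$. One with the same last digit and a smaller set $Z(a')$ has value at most $V-1/(d+1)$. All remaining pieces have value at most $3$.

*Case 2: $a_{d+1}=b-1$ and $U\ne\emptyset$.* The positive counter cuts have $j'\le d$ and $Z(a')\cup\{j'\}\subseteq U$, and their values are $2+|Z(a')|/(d+1)$. Equality of these sets identifies the piece $h_{k+1}$. All other counter cuts are smaller by at least $1/(d+1)$, and all remaining pieces have value at most $1$.

*Case 3: $a=\bar a$.* No counter cut is positive. The piece $h_{k+1}$ is the round cut of round $c+1$, with value $\sigma_{c+1}\ge0.95$. It exceeds every piece not covered by (A3) by at least $1/5$.

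Thus, apart from the pieces (A3) in Case 3, $h_{k+1}$ exceeds every different piece at $u_k$ by at least $1/(5(d+1))$. At $0$, it falls short of any piece by at most $\iota$. At $\alpha u_k$, the difference is therefore at least

$$\frac1{5(d+1)N}-\iota=19\iota,$$

which suffices by (a).

It remains to treat a piece $h_q$ of the form (A3) in Case 3, with $c'\ne c+1$. We have $1-e^{-r}(1+r)\ge e^{-|r|}r^2/2$, and both pieces equal $\frac12$ at $0$. Hence

$$h_{k+1}(\alpha u_k)-h_q(\alpha u_k)\ge\frac{r^2}{3N}>0.$$

Moreover, $|\sigma_{c'}-\sigma_{c+1}|\le|r|$, $\tau\le A|r|$, and

$$\pi_{c'}-\pi_{c+1}=\tfrac34\tau(\beta_{i_{c+1}}-\beta_{i_{c'}})+Ars.$$

These facts give $\|g_q-g_{k+1}\|\le6|r|/w$. So

$$\frac\mu2\|g_q-g_{k+1}\|^2\le\frac{9\iota r^2}{\Gamma^2}\le\frac{r^2}{3N}.$$

This proves domination. In every case $h_{k+1}(u_k)\ge0.95$, so $h_{k+1}(\alpha u_k)\ge\frac12+0.45/N>\frac12+\iota$.

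(c) For $k\ge1$, we have $h_k(p_0)\le\frac38$ and $h_k(0)\le\frac12+\iota$, and we average these two bounds. Also $h_0(p_0/2)\le\frac38$. $\square$

**Proof of Lemma 3.** The function (6) is the Moreau envelope of a convex $(\Gamma/w)$-Lipschitz function. It is therefore convex and differentiable, with

$$\|\nabla f(x)-\nabla f(y)\|\le\min\Bigl\{\frac{2\Gamma}w,\frac{\|x-y\|}\mu\Bigr\}\le2\Bigl(\frac\Gamma w\Bigr)^{1+\rho}\iota^{-\rho}\,\|x-y\|^\rho.$$

We have $(\Gamma/w)^2=\Theta N/4$ and $1/\iota\le\Theta N/4$. So the last coefficient is at most $(\Theta N)^{(1+3\rho)/2}$, and integration gives (1).

The envelope of the single function $h_k+\frac\mu2\|g_k\|^2$ is $h_k$, so $f\ge h_k$ everywhere. Substituting $y=x-\mu g_k$ in (6) gives

$$f(x)\le\max_q\Bigl\{h_q(x)+\frac\mu2\|g_q-g_k\|^2\Bigr\}.\tag{A4}$$

If $h_k$ dominates at $x$, the right-hand side equals $h_k(x)$. Then $h_k$ supports $f$ at $x$, and $\nabla f(x)=g_k$.

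Finally, (A4) and Lemma 2a,c give $f(p_0/2)\le\frac7{16}+\frac32\iota$. Hence $f(0)-f^*\ge\frac1{16}-\frac\iota2>\frac1{20}$. $\square$

## References

1. Lemaréchal, C.; Nemirovskii, A.; Nesterov, Y. New variants of bundle methods. *Math. Program.* **1995**, *69*, 111–147.
2. Ruszczyński, A. A regularized decomposition method for minimizing a sum of polyhedral functions. *Math. Program.* **1986**, *35*, 309–333.
3. Kiwiel, K.C. Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities. *Math. Program.* **1995**, *69*, 89–109.
4. Ben-Tal, A.; Nemirovski, A. Non-Euclidean restricted memory level method for large-scale convex optimization. *Math. Program.* **2005**, *102*, 407–456.
5. Lan, G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math.Program.* **2015**, *149*, 1–45.
6. Chen, Y.; Lan, G.; Ouyang, Y.; Zhang, W. Fast bundle-level methods for unconstrained and ball-constrained convex optimization. *Comput. Optim. Appl.* **2019**, *73*, 159–199.
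7. Tang, C.; He, B.; Wang, Z. Modified accelerated bundle-level methods and their application in two-stage stochastic programming. *Mathematics* **2020**, *8*, 265.
8. Jiang, L.; Tang, K.; Zhang, Z. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. *arXiv* **2026**, arXiv:2607.11878.
9. Lin, Z.; Zhang, Z. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. *arXiv* **2026**, arXiv:2601.14680.
10. Nemirovsky, A.S.; Yudin, D. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
11. Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complex.* **2015**, *31*, 1–14.
12. Braun, G.; Carderera, A.; Combettes, C.W.; Hassani, H.; Karbasi, A.; Mokhtari, A.; Pokutta, S. Conditional gradient methods. *arXiv* **2022**, arXiv:2211.14103.
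13. Halbey, J.; Deza, D.; Zimmer, M.; Roux, C.; Stellato, B.; Pokutta, S. Lower bounds for Frank–Wolfe on strongly convex sets. *arXiv* **2026**, arXiv:2602.04378.
14. Marsden, A.; Sharan, V.; Sidford, A.; Valiant, G. Efficient convex optimization requires superlinear memory. *arXiv* **2022**, arXiv:2203.15260.
15. Beale, E.M.L. Cycling in the dual simplex algorithm. *Nav. Res. Logist. Q.* **1955**, *2*, 269–275.
16. Klee, V.; Minty, G.J. How good is the simplex algorithm? In *Inequalities III*; Academic Press: New York, NY, USA, 1972; pp. 159–175.
17. Taylor, A.B.; Hendrickx, J.M.; Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **2017**, *161*, 307–345.
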